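\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On isoperimetry and tails of multidimensional\\ $\alpha$-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an isoperimetric inequality for all $\alpha$-stable distributions on Euclidean space, $0<\alpha<2$, with constants that depend neither on $\alpha$, nor on the skewness, nor on the dimension. It has a Gaussian term and a Pareto term, and it becomes the sharp Gaussian inequality as $\alpha\to2$. It bounds the tail of every Lipschitz function by a Gaussian tail, governed by a largest eigenvalue rather than a trace, and a multiple of the tail of the L\'evy measure. For $\alpha\ge1$ and deviations much larger than the typical longest jump, both terms have asymptotically optimal constants. Such bounds hold uniformly over the finite-dimensional subspaces of a Banach space if and only if the space has nontrivial type.
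\end{abstract}

\section{Introduction}

A random vector $X$ in $\R^n$ is $\alpha$-stable, $0<\alpha<2$, if it is infinitely divisible, has no Gaussian part, and has a L\'evy measure of the form
\[
\nu(B)=\int_S\int_0^\infty\one_B(r\theta)\,\frac{dr}{r^{1+\alpha}}\,\lambda(d\theta).
\]
Here $S$ is the unit sphere and the spectral measure $\lambda$ is finite and nonzero; see \cite{ST}. We assume no symmetry and allow any shift. The norm $\|\cdot\|$ is Euclidean except in Section~\ref{sec:norms}, and $\|\cdot\|_*$ is the dual norm. Our estimates involve two parameters,
\[
b=\Big(\frac{\lambda(S)}{\alpha}\Big)^{1/\alpha},\qquad
\sigma=\Big(\frac1{2-\alpha}\sup_{\|u\|_*\le1}\int_S\ip u\theta^2\lambda(d\theta)\Big)^{1/\alpha}.
\]
They satisfy
\begin{equation}\label{par}
\nu(\|v\|>t)=(b/t)^\alpha,\qquad (2-\alpha)\sigma^\alpha\le\alpha b^\alpha .
\end{equation}
Thus $b$ is the typical length of the longest jump, while $\sigma$ measures the combined effect of the small jumps in the worst direction. If $\lambda=(2-\alpha)\lambda_0$ and $\alpha\to2$, then $X-\E X$ converges in law to a Gaussian vector with covariance $Q=\int\theta\theta^T d\lambda_0$. In this limit $b\to0$ and $\sigma^2$ tends to the largest eigenvalue of $Q$, whereas $\lambda(S)/(2-\alpha)$ is the trace of $Q$.

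Let $\Phi$ be the standard normal distribution function, $\Pb=1-\Phi$ and $I=\Phi'\circ\Phi^{-1}$. For a probability measure $\mu$ and a Borel set $A$ put
\[
A_h=\{x:\operatorname{dist}(x,A)<h\},\qquad
\mu^+(A)=\liminf_{h\downarrow0}\frac{\mu(A_h\setminus A)}h .
\]
If $\mu$ is Gaussian and $\sigma^2$ is the largest eigenvalue of its covariance, the theorem of Borell \cite{Bor} and Sudakov and Tsirelson \cite{SuT} gives
\begin{equation}\label{gauss}
\mu^+(A)\ge I(\mu(A))/\sigma,\qquad \mu(f>M+t)\le\Pb(t/\sigma)
\end{equation}
for every $1$-Lipschitz function $f$ with median $M$. We look for the stable counterpart of \eqref{gauss}.

On the line, Bednorz, {\L}ochowski and Martynek \cite{BLM} bounded symmetric and totally asymmetric stable tails with universal constants, and found the order of the point at which Gaussian decay gives way to Pareto decay; see also \cite{NS} for symmetric densities. In $\R^n$, Houdr\'e and Marchal \cite{HM} proved bounds of order $\lambda(S)t^{-\alpha}$ for Lipschitz functions. Smaller deviations and the limit $\alpha\to2$ were studied in \cite{Mar,BH,BHP}. For a general Lipschitz function these estimates are expressed through the total mass $\lambda(S)$, so in the Gaussian limit they see the trace of the covariance. Weak variances do occur in inequalities of Fuk--Nagaev type \cite{EL}, which concern norms above a multiple of their mean. Concentration and isoperimetry for products of heavy-tailed laws are treated in \cite{BCR,CGGR}.

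Our main result is Theorem~\ref{thm:iso}. For every $\alpha$-stable law $\mu$ on Euclidean space, every $\delta\in(0,1)$ and every Borel set $A$ with $p=\min\{\mu(A),1-\mu(A)\}>0$, it states that
\[
\frac1{\mu^+(A)}\le(1+\delta)\frac{\sigma}{I(p)}+\frac b{\alpha p}\Big(\frac{L\delta^{-7}}p\Big)^{1/\alpha}.
\]
Throughout, $L$ denotes a universal constant that may change between occurrences. The two terms are the slopes of a Gaussian and of a Pareto quantile function. Theorem~\ref{thm:tail} turns this into a tail bound for all $\alpha$ and $t$. When $\alpha\ge1$ and $t\ge C(\delta)b$, it gives
\[
\P(f(X)>M+t)\le\Pb\big((1-\delta)t/\sigma\big)+(1+\delta)\,\nu(\|v\|>t)
\]
for every $1$-Lipschitz $f$, convex or not. Neither $1-\delta$ nor $1+\delta$ can be moved to the other side of $1$. Moreover, if $\alpha\ge1$ and $b/\sigma\to0$, then half-spaces asymptotically solve the isoperimetric problem at each fixed measure, uniformly in the dimension (Proposition~\ref{prop:low}). Theorem~\ref{thm:type} identifies the Banach spaces in which such estimates hold.

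When $\alpha$ stays away from $2$, the tail bound has the same order as that of \cite{HM}. The gain is the uniformity up to $\alpha=2$, with the eigenvalue in place of the trace. The isoperimetric inequality for general spectral measures appears to be new for each fixed $\alpha$.

\section{Methods}

We approximate a stable vector by a function of independent standard exponential variables. The Poincar\'e constant of the exponential law is $4$, and its formal extremal function $e^{x/2}$ is a Pareto variable of index $2$. This is the reason why nothing is lost as $\alpha\to2$.

To use this we need a form of Bobkov's functional inequality \cite{Bob} for the exponential product measure, with a constant close to $4$. This is Theorem~\ref{thm:exp} below. It is an isoperimetric relative of Talagrand's two-level concentration inequality \cite{Tal} and of the modified logarithmic Sobolev inequality of Bobkov and Ledoux \cite{BL}. The idea of treating slowly varying functions first comes from \cite{BL}, and the induction on the dimension follows \cite{Bob,BoH}.

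The function $I$ is concave on $[0,1]$, symmetric about $1/2$, zero at the endpoints, and satisfies $I''=-1/I$. Concavity gives, for $x\in(0,1)$ and $y\in[0,1]$,
\begin{equation}\label{I1}
I(y)\ge I(x)\min\Big\{\frac yx,\frac{1-y}{1-x}\Big\},\qquad
|I(y)-I(x)|\le\frac{I(x)\,|y-x|}{\min\{x,1-x\}},
\end{equation}
and $I(x)\ge\frac34\min\{x,1-x\}$. On $(0,1/2]$ the function $I(p)$ is comparable to $p\sqrt{\log(1/p)}$, so
\begin{equation}\label{I2}
I(\varepsilon p)\le L\varepsilon^{3/4}I(p)\qquad(0<\varepsilon\le1,\ 0<p\le1/2).
\end{equation}
For $\eta\in(0,1/4]$ we write $K=I(\eta)/\eta$. Then $K\ge1$, and by \eqref{I1}
\begin{equation}\label{I3}
|I(y)-I(x)|\le K|y-x|\qquad(x\in[\eta,1-\eta],\ y\in[0,1]).
\end{equation}

In the next two lemmas $\E$ is integration against $e^{-x}dx$ on $[0,\infty)$. We fix $c\in(0,1/20]$ and put $\kappa=2+18c\le3$ and $m(y)=y(1-y)$.

\begin{lem}\label{lem:slow}
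If $f:[0,\infty)\to(0,1)$ is Lipschitz and $|f'|\le c\,m(f)$ a.e., then
\[
I(\E f)-\E I(f)\le\kappa\,\E\frac{f'^2}{I(f)} .
\]
\end{lem}

\begin{proof}
Let $g(x)=\int_0^\infty f(x+z)e^{-z}dz$ and $h=g-f$, so that $g(0)=\E f$ and $g'=h$. The functions $\log f$ and $\log(1-f)$ are $c$-Lipschitz. Hence $f/g$ and $(1-f)/(1-g)$ lie in $[1-c,1+c]$. In particular $|h|\le c\min\{g,1-g\}$, which makes all the integrands below bounded. By \eqref{I1},
\begin{equation}\label{close}
I(y)\ge(1-c)I(z)\quad\text{for all $y,z$ between $f(x)$ and $g(x)$.}
\end{equation}
Put $B=I(g)-I'(g)h-I(f)$. By Taylor's formula, $B=h^2/(2I(y))\ge0$ for some $y$ between $f$ and $g$. Integrating the derivative of $e^{-x}I(g(x))$ over $[0,\infty)$ shows that
\[
I(\E f)-\E I(f)=\E B .
\]
Almost everywhere, for some $z$ between $f$ and $g$,
\[
B'=\frac{h^2}{I(g)}+\big(I'(g)-I'(f)\big)f'=\frac{h^2}{I(g)}-\frac{hf'}{I(z)}
\ge2(1-c)B-\frac{\sqrt{2B}}{1-c}\,\frac{|f'|}{\sqrt{I(f)}},
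\]
where we used \eqref{close}. Integration by parts gives $\E B'=\E B-B(0)\le\E B$. So the Cauchy--Schwarz inequality yields
\[
(1-2c)\,\E B\le\frac{\sqrt{2\E B}}{1-c}\Big(\E\frac{f'^2}{I(f)}\Big)^{1/2}.
\]
It remains to note that $2(1-c)^{-2}(1-2c)^{-2}\le2/(1-6c)\le\kappa$.
\end{proof}

Large derivatives will be charged at a linear rate. Put $\tau_0=c/(2K)$ and
\[
\psi_\tau(z)=\kappa\min\{z,\tau\}^2+3K(z-\tau)_+,\qquad
\Psi(y,a)=y+y\,\psi_{\tau_0}(a/y)
\]
for $y>0$ and $z,a\ge0$. The function $\psi_{\tau_0}$ is convex and nondecreasing, so $\Psi$ is jointly convex and nondecreasing in $a$. It is also nondecreasing in $y$. Indeed, $\partial_y\Psi=1-\kappa(a/y)^2>0$ if $a/y<\tau_0$, and $\partial_y\Psi=1+\kappa\tau_0^2-3c/2>0$ if $a/y>\tau_0$.

\begin{lem}\label{lem:one}
If $f:[0,\infty)\to[\eta,1-\eta]$ is Lipschitz, then $I(\E f)\le\E\Psi(I(f),|f'|)$.
\end{lem}

\begin{proof}
Let $u(x)$ be the point of $[-c,c]$ nearest to $f'(x)/m(f(x))$, and define $f_1$ by
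\[
\log\frac{f_1(x)}{1-f_1(x)}=\log\frac{f(0)}{1-f(0)}+\int_0^xu(z)\,dz .
\]
Then $f_1'=u\,m(f_1)$, so Lemma~\ref{lem:slow} applies to $f_1$. Put
\[
d=|f-f_1|,\qquad k=|f'-u\,m(f)|=(|f'|-c\,m(f))_+ .
\]
Since $m$ is $1$-Lipschitz, $|d'|\le k+cd$. Since $d(0)=0$, Fubini's theorem gives $\E d\le\E|d'|$. Therefore $\E d\le\E k/(1-c)$.

The function $J=m^2/I$ satisfies $|J'|\le3m/I\le4$, because $m|I'|\le I$ by \eqref{I1}. Using \eqref{I3} twice and then Lemma~\ref{lem:slow}, we get
\begin{align*}
I(\E f)-\E I(f)&\le\kappa\,\E u^2J(f_1)+2K\,\E d\\
&\le\kappa\,\E u^2J(f)+(4\kappa c^2+2K)\E d
\le\E\big[\kappa u^2J(f)+3Kk\big].
\end{align*}
The last integrand equals $I(f)\psi_\tau(|f'|/I(f))$ with $\tau=c\,m(f)/I(f)\in[\tau_0,2c]$. For such $\tau$ the function $\psi_\tau$ agrees with $\psi_{\tau_0}$ on $[0,\tau_0]$ and has slope at most $3K$ everywhere. Hence $\psi_\tau\le\psi_{\tau_0}$, and the lemma follows.
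\end{proof}

We write $|\cdot|_p$ for the $\ell_p$ norm on $\R^N$.

\begin{theorem}\label{thm:exp}
Let $\delta\in(0,1]$, $\eta\in(0,1/4]$ and $K=I(\eta)/\eta$. Let $\E$ be integration against the product of $N$ standard exponential laws. Every Lipschitz function $F:[0,\infty)^N\to[\eta,1-\eta]$ satisfies
\[
I(\E F)\le\E\sqrt{I(F)^2+(4+\delta)|\nabla F|_2^2+(120K/\delta)^2|\nabla F|_\infty^2}.
\]
\end{theorem}

\begin{proof}
Take $c=\delta/40$. Put $a_j=|\partial_jF|$, $y_0=I(F)$ and $y_j=\Psi(y_{j-1},a_j)$. We first show by induction on $N$ that $I(\E F)\le\E y_N$. The case $N=1$ is Lemma~\ref{lem:one}. Let $\E'$ integrate out the first $N-1$ coordinates and let $G=\E'F$, a function of the last one. The induction hypothesis gives $I(G)\le\E'y_{N-1}$, and $|G'|\le\E'a_N$ a.e. By Lemma~\ref{lem:one}, the monotonicity of $\Psi$ and Jensen's inequality,
\[
I(\E F)\le\E\Psi(I(G),|G'|)\le\E\Psi(\E'y_{N-1},\E'a_N)\le\E y_N .
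\]

Next we bound $y_N$ pointwise. Let $a_*=\max_ja_j$. If $y_{j-1}<a_*/\tau_0$, then
\[
y_j\le y_{j-1}+3Ka_j\le3Ka_*/c .
\]
Otherwise $y_j=y_{j-1}+\kappa a_j^2/y_{j-1}$, and so
\[
y_j^2\le y_{j-1}^2+(2\kappa+\kappa^2\tau_0^2)a_j^2\le y_{j-1}^2+(4+\delta)a_j^2 .
\]
Starting from the last step of the first kind, or from $y_0$ if there is none, we obtain $y_N^2\le y_0^2+(3Ka_*/c)^2+(4+\delta)\sum_ja_j^2$.
\end{proof}

We now pass to stable vectors. For $\rho>0$ write
\begin{equation}\label{split}
X=Y+Z,
\end{equation}
where $Z$ is compound Poisson with L\'evy measure $\nu|_{\{\|v\|>\rho\}}$, and $Y$ is independent of $Z$ with L\'evy measure $\nu|_{\{\|v\|\le\rho\}}$. Let $\mu_\rho$ be the law of $Y$.

Choose deterministic points $\theta_1,\theta_2,\ldots\in S$ such that the measures $\lambda_N=\frac{\lambda(S)}N\sum_{j\le N}\delta_{\theta_j}$ converge weakly to $\lambda$. Let $\sigma_N$ be the parameter $\sigma$ of $\lambda_N$; then $\sigma_N\to\sigma$. For independent standard exponential variables $\xi_1,\dots,\xi_N$ put
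\[
r_j=\big(\rho^{-\alpha}+Nb^{-\alpha}e^{-\xi_j}\big)^{-1/\alpha},\qquad
Y_N=\sum_{j\le N}(r_j-\E r_j)\theta_j .
\]
This is a finite form of the shifted series used in \cite{BLM}, with the uniform points $Ne^{-\xi_j}$ in place of Poisson arrival times. The variable $r_j$ has density $\lambda(S)N^{-1}r^{-1-\alpha}$ on an interval $(\rho_N,\rho)$, where $\rho_N\to0$. We have
\begin{equation}\label{mom}
0\le\frac{\partial r_j}{\partial\xi_j}\le\frac{r_j}\alpha,\qquad
N\,\E r_j^a\le\frac{\alpha}{a-\alpha}\,b^\alpha\rho^{a-\alpha}\quad(a>\alpha).
\end{equation}

\begin{lem}\label{lem:approx}
$Y_N$ converges in law to $Y-\E Y$.
\end{lem}

\begin{proof}
Taking $\max\{\alpha,1\}<a<2$ in \eqref{mom} gives $\E r_j=o(N^{-1/2})$. Also $\E r_j^2=O(1/N)$. Hence, uniformly for bounded $z$,
\[
\log\E e^{iz(r_j-\E r_j)}=\E\big(e^{izr_j}-1-izr_j\big)+o(1/N).
\]
Summing over $j$ with $z=\ip u{\theta_j}$, we find that $\log\E e^{i\ip u{Y_N}}$ equals
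\[
\int_S\int_{\rho_N}^\rho\big(e^{ir\ip u\theta}-1-ir\ip u\theta\big)\frac{dr}{r^{1+\alpha}}\,\lambda_N(d\theta)+o(1).
\]
This tends to the characteristic exponent of $Y-\E Y$.
\end{proof}

The last tool is the usual integration of an isoperimetric inequality.

\begin{lem}\label{lem:int}
Let $\mu$ be a probability measure and let $H$ be positive and continuous on $(0,1/2]$. Suppose that $1/\mu^+(A)\le H(q)$ whenever $q=1-\mu(A)\in(0,1/2]$. If $f$ is $1$-Lipschitz and $\mu(f\le M)\ge1/2$, then
\[
\mu\Big(f>M+\int_p^{1/2}H(q)\,dq\Big)\le p\qquad(0<p\le1/2).
\]
\end{lem}

\begin{proof}
Let $A=\{f\le M\}$ and $q(t)=1-\mu(A_t)$, and suppose that $q(t_1)>p$. Since $(A_t)_h\subset A_{t+h}$, we have $-q'(t)\ge\mu^+(A_t)\ge1/H(q(t))$ for a.e.\ $t\in(0,t_1)$. So the nonnegative, nondecreasing function $t\mapsto\int_{q(t)}^{1/2}H$ has derivative at least $1$ a.e.\ there, and $t_1\le\int_p^{1/2}H$. For every $t>\int_p^{1/2}H$ it follows that $\mu(f>M+t)\le q(t)\le p$. Now let $t$ decrease to $\int_p^{1/2}H$.
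\end{proof}

\section{Results for the Euclidean norm}

\subsection{Isoperimetry}

Put $s=\sigma^{\alpha/2}\rho^{1-\alpha/2}$, so that $s^2$ is the largest eigenvalue of the covariance of $Y$. Likewise put $s_N=\sigma_N^{\alpha/2}\rho^{1-\alpha/2}$. The two gradient terms of Theorem~\ref{thm:exp} will be controlled by
\[
V=\sup_{\|u\|_*\le1}\Big(\sum_{j\le N}r_j^2\ip u{\theta_j}^2\Big)^{1/2}\quad\text{and}\quad r_*=\max_{j\le N}r_j .
\]
In the proofs of Theorems~\ref{thm:iso} and~\ref{thm:tail}, only the next lemma uses that the norm is Euclidean.

\begin{lem}\label{lem:weight}
Let $\eta>0$ and $R=(b^\alpha\rho^{4-\alpha}/\eta)^{1/4}$. Then $\P(r_*>R)\le\eta$ and $\P(V>s_N+R)\le\eta$.
\end{lem}

\begin{proof}
By \eqref{mom}, $\sum_j\E r_j^4\le\eta R^4$, which gives the first bound. Next, $V^2$ is the operator norm of $\Sigma=\sum_jr_j^2\theta_j\theta_j^T$, and the operator norm of $\E\Sigma$ is at most $s_N^2$. By independence, the Hilbert--Schmidt norm satisfies $\E\|\Sigma-\E\Sigma\|_{HS}^2\le\sum_j\E r_j^4$. Chebyshev's inequality gives $\P(V^2>s_N^2+R^2)\le\eta$.
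\end{proof}

\begin{prop}\label{prop:trunc}
Let $\alpha\in(0,2)$, $\rho>0$ and $\delta\in(0,1)$. If $A$ is a Borel set and $q=\min\{\mu_\rho(A),1-\mu_\rho(A)\}>0$, then
\begin{equation}\label{trunc}
\frac1{\mu_\rho^+(A)}\le\frac{e^{\delta+\delta/\alpha}}\alpha
\bigg(\frac{2s}{I(q)}+\frac{L\delta^{-3}}q\Big(\frac{b^\alpha\rho^{4-\alpha}}q\Big)^{1/4}\bigg).
\end{equation}
\end{prop}

\begin{proof}
We may assume that $\E Y=0$. Fix $\eta\in(0,1/4]$, and let $R$ be as in Lemma~\ref{lem:weight}. Let $f:\R^n\to[0,1]$ be smooth with bounded gradient. For $a\in\R^N$ write
\[
[a]=(2+\delta/4)|a|_2+(120K/\delta)|a|_\infty\le(123K/\delta)|a|_1 .
\]
By \eqref{mom}, the gradient of $f(Y_N)$ in the variables $\xi_j$ satisfies
\[
[\nabla_\xi f(Y_N)]\le\frac W\alpha\,\|\nabla f(Y_N)\|_*,\qquad W=(2+\delta/4)V+(120K/\delta)r_* .
\]
Put $w_N=(2+\delta/4)s_N+123KR/\delta$. By Lemma~\ref{lem:weight}, $\P(W>w_N)\le2\eta$.

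We cut off the region where $W$ is large. The weight $W$ is positively homogeneous and nondecreasing in $(r_j)$. So by \eqref{mom} the function $\alpha\log W$ is $1$-Lipschitz in $\xi$ for the norm $|\cdot|_\infty$. Let $\chi=1$ where $W\le w_N$, let $\chi=0$ where $W\ge e^{\delta/(2\alpha)}w_N$, and let $\chi$ be affine in $\log W$ in between. Then $|\nabla\chi|_1\le(2/\delta)\one_{\{W>w_N\}}$ a.e.

Apply Theorem~\ref{thm:exp} to $F=\eta+(1-2\eta)\chi f(Y_N)$. It gives $I(\E F)\le\E I(F)+\E[\nabla F]$, and
\[
\E[\nabla F]\le\frac{e^{\delta/(2\alpha)}w_N}\alpha\,\E\|\nabla f(Y_N)\|_*+\frac{492K\eta}{\delta^2}.
\]
Moreover $\E|F-f(Y_N)|\le3\eta$. By \eqref{I3}, replacing $F$ by $f(Y_N)$ in $I(\E F)$ and in $\E I(F)$ costs at most $6K\eta$ in total. Recall that $K\eta=I(\eta)$ and let $N\to\infty$, using Lemma~\ref{lem:approx}. We obtain
\begin{equation}\label{func}
I(\E f(Y))\le\E I(f(Y))+w\,\E\|\nabla f(Y)\|_*+\frac{500\,I(\eta)}{\delta^2},
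\end{equation}
where $w=\alpha^{-1}e^{\delta/\alpha}(2s+123KR/\delta)$.

To pass to sets we may assume that $\mu_\rho^+(A)<\infty$, so that $\mu_\rho(A_h\setminus A)\to0$. Mollifying a piecewise linear function of $\operatorname{dist}(\cdot,A)$ gives smooth functions $f_h$ with values in $[0,1]$, equal to $1$ near $A$ and to $0$ near the complement of $A_h$, with $\|\nabla f_h\|_*\le(1+h)/h$. Inserting them in \eqref{func} and letting $h\to0$ gives
\[
I(q)\le w\,\mu_\rho^+(A)+500\,I(\eta)/\delta^2 .
\]
Take $\eta=c_0\delta^4q$. By \eqref{I2}, for a small universal $c_0$ the last term is at most $\delta I(q)/2$, and $K\le L\delta^{-1}I(q)/q$. Thus $1/\mu_\rho^+(A)\le e^\delta w/I(q)$. Substituting the value of $R$ gives \eqref{trunc}.
\end{proof}

\begin{theorem}\label{thm:iso}
Let $\mu$ be an $\alpha$-stable law on Euclidean $\R^n$, $\alpha\in(0,2)$, and let $\delta\in(0,1)$. For every Borel set $A$ with $p=\min\{\mu(A),1-\mu(A)\}>0$,
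\begin{equation}\label{iso}
\frac1{\mu^+(A)}\le(1+\delta)\frac{\sigma}{I(p)}+\frac b{\alpha p}\Big(\frac{L\delta^{-7}}p\Big)^{1/\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\rho$ so that $(b/\rho)^\alpha=\delta p/2$. This is the mean number of jumps of $Z$ in \eqref{split}. Hence $\mu\ge e^{-\delta}\mu_\rho$ as measures, and $|\mu(A)-\mu_\rho(A)|\le\delta p/2$. In the notation of Proposition~\ref{prop:trunc},
\[
q\ge(1-\delta/2)p,\qquad I(q)\ge e^{-\delta}I(p),\qquad b^\alpha\rho^{4-\alpha}/q\le\rho^4 .
\]
The weighted arithmetic--geometric mean inequality gives $s\le\frac\alpha2\sigma+\rho$. Since $I(p)\ge3p/4$, we conclude from \eqref{trunc} that
\[
\frac1{\mu^+(A)}\le e^{3\delta+\delta/\alpha}
\bigg(\frac\sigma{I(p)}+L\delta^{-3}\frac b{\alpha p}\Big(\frac2{\delta p}\Big)^{1/\alpha}\bigg).
\]
As $x\le x^{2/\alpha}$ for $x\ge1$, the second summand, with the factor in front, has the form required in \eqref{iso}. If $\alpha\ge1$, replace $\delta$ by $\delta/8$; the factor in front of $\sigma/I(p)$ is then at most $e^{\delta/2}\le1+\delta$. If $\alpha<1$, then $\sigma\le b$ by \eqref{par}, and the first summand is absorbed by the second.
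\end{proof}

\subsection{Tails of Lipschitz functions}

\begin{theorem}\label{thm:tail}
Let $X$ be an $\alpha$-stable vector in Euclidean $\R^n$, let $f$ be $1$-Lipschitz, let $M$ be a median of $f(X)$, and let $\delta\in(0,1)$. For all $\alpha\in(0,2)$ and $t>0$,
\begin{equation}\label{tail1}
\P(f(X)>M+t)\le\max\Big\{\Pb\big((1-\delta)t/\sigma\big),\ L\delta^{-9}(b/t)^\alpha\Big\}.
\end{equation}
There is a constant $C(\delta)$, depending only on $\delta$, such that for $\alpha\in[1,2)$ and $t\ge C(\delta)b$,
\begin{equation}\label{tail2}
\P(f(X)>M+t)\le\Pb\big((1-\delta)t/\sigma\big)+(1+\delta)(b/t)^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
We have $\int_p^{1/2}dq/I(q)=\Pb^{-1}(p)$. Theorem~\ref{thm:iso} with $\delta/2$ and Lemma~\ref{lem:int} therefore give, for $p\le1/2$,
\[
\P\Big(f(X)>M+(1+\delta/2)\sigma\Pb^{-1}(p)+b(L\delta^{-7}/p)^{1/\alpha}\Big)\le p .
\]
Let $p$ be the right side of \eqref{tail1}. We may assume that $p\le1/2$. If the constant in \eqref{tail1} is large enough, the two terms added to $M$ are at most $(1-\delta/2)t$ and $\delta t/2$. This proves \eqref{tail1}.

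For \eqref{tail2} put $\varepsilon=(b/t)^\alpha$ and $T=t/\sigma$. We use \eqref{split} with $\rho=\gamma t$, where $\gamma\in(0,1/2)$ will depend only on $\delta$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\delta$ and $\gamma$ fixed, uniformly in everything else. We may assume that $\Pb((1-\delta)T)\le L\delta^{-9}\varepsilon$, since otherwise \eqref{tail1} suffices. Then $1/T=o(1)$.

By \eqref{tail1}, $\P(f(X)>M+\delta t/4)=o(1)$. The mean number of jumps of $Z$ is at most $\varepsilon/\gamma^2$, so also
\begin{equation}\label{start}
\P(f(Y)>M+\delta t/4)=o(1).
\end{equation}
Suppose that $f(X)>M+t$. Then $f(Y)>M+t$, or $Z$ has at least two jumps, or $Z$ has a jump longer than $(1-\delta/4)t$, or $Z$ has a jump and $f(Y)>M+\delta t/4$. The second and fourth events have probability $o(\varepsilon)$, the fourth by independence and \eqref{start}. The third has probability at most $(1-\delta/4)^{-2}\varepsilon\le(1+7\delta/9)\varepsilon$. It is thus enough to prove that, for small $\varepsilon$,
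\begin{equation}\label{goal}
\P(f(Y)>M+t)\le p:=\max\big\{\Pb((1-\delta)T),\ \delta\varepsilon/9\big\}.
\end{equation}

Apply Proposition~\ref{prop:trunc} with $\delta/16$, and then Lemma~\ref{lem:int} from the level $M+\delta t/4$, as \eqref{start} permits. With probability at least $1-p$,
\[
f(Y)\le M+\frac{\delta t}4+\Big(1+\frac\delta4\Big)\frac{2s}\alpha\,\Pb^{-1}(p)+L\delta^{-3}\Big(\frac{b^\alpha\rho^{4-\alpha}}p\Big)^{1/4}.
\]
Since $b^\alpha\rho^{4-\alpha}\le\varepsilon\gamma^2t^4$, the last term is at most $L\delta^{-4}\gamma^{1/2}t$. Fix $\gamma$ so that this is at most $\delta t/4$. Now \eqref{goal} follows once we show that
\begin{equation}\label{last}
\frac{2s}\alpha\,\Pb^{-1}(p)\le(1-\delta+o(1))\,t .
\end{equation}
We have $s\le\sigma T^{1-\alpha/2}$. If $2-\alpha\le1/T$, then $2s/\alpha\le(1+o(1))\sigma$, and \eqref{last} follows from $\Pb^{-1}(p)\le(1-\delta)T$. If $2-\alpha>1/T$, then \eqref{par} gives $\varepsilon\ge1/(2T^3)$. In that case the left side of \eqref{last} is at most $2\sigma\sqrt{2T\log(18T^3/\delta)}=o(t)$.
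\end{proof}

\subsection{Lower bounds}

The Gaussian term is attained by every law for which $b$ is small compared with $\sigma$.

\begin{prop}\label{prop:low}
Consider a sequence of stable laws $\mu$ on Euclidean spaces of arbitrary dimensions, with $\alpha\in[1,2)$ and $b/\sigma\to0$. For each fixed $p\in(0,1)$,
\[
\inf\{\mu^+(A):\mu(A)=p\}=(1+o(1))\,I(p)/\sigma,
\]
and half-spaces attain this value asymptotically. For each fixed $\delta\in(0,1)$, all laws far enough along the sequence admit a linear functional $f$ of norm one, with median $M$, such that
\begin{equation}\label{low}
\mu(f>M+t)\ge\Pb\big((1+\delta)t/\sigma\big)\qquad\text{for all }t\ge\delta\sigma .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{par}, $\alpha\to2$. Let the unit vector $u$ attain the supremum in the definition of $\sigma$. Put $f=\ip u\cdot$ and $U=(f(X)-\E f(X))/\sigma$. Then $U$ is strictly stable, with L\'evy density $c_\pm|x|^{-1-\alpha}$ on the two half-lines, where $c_++c_-=\sigma^{-\alpha}\int|\ip u\theta|^\alpha d\lambda$. Changing the sign of $u$ if necessary, we have $c_+\ge c_-$. Once $b\le\sigma$, H\"older's inequality gives
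\[
1\le\frac{c_++c_-}{2-\alpha}\le\Big(\frac{\lambda(S)}{(2-\alpha)\sigma^\alpha}\Big)^{1-\alpha/2}\le\Big(\frac2{2-\alpha}\Big)^{1-\alpha/2}\longrightarrow1 .
\]
The characteristic function of $U$ is
\[
\exp\Big(-(c_++c_-)\Gamma(-\alpha)\big|\cos\tfrac{\pi\alpha}2\big|\,|z|^\alpha\Big(1-i\,\tfrac{c_+-c_-}{c_++c_-}\operatorname{sgn}(z)\tan\tfrac{\pi\alpha}2\Big)\Big).
\]
As $(2-\alpha)\Gamma(-\alpha)\to1/2$, it converges to $e^{-z^2/2}$ in $L^1(\R)$. So the density of $U$ converges uniformly to $\Phi'$. The half-space $\{f\le a\}$ of measure $p$ thus has boundary measure $(1+o(1))I(p)/\sigma$. Theorem~\ref{thm:iso} gives the matching lower bound for all sets.

The median of $U$ tends to $0$. Hence \eqref{low} eventually holds for $y=t/\sigma\in[\delta,y_1]$, for any fixed $y_1$. For $y>y_1$ it suffices to show that $\P(U>y+1)\ge e^{-(1+\delta)^2y^2/2}$.

Fix $y_0\ge1$ with $\Pb(y_0)>e^{-(1+\delta)y_0^2/2}$. The variable $U$ has the law of $k^{-1/\alpha}$ times a sum of $k$ independent copies of itself. With $k=\lceil((y+1)/y_0)^{\alpha/(\alpha-1)}\rceil$ we therefore have, eventually,
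\[
\P(U>y+1)\ge\P(U>y_0)^k\ge e^{-(1+\delta)ky_0^2/2}.
\]
If $y_1$ is large and $\alpha$ is close to $2$, then $ky_0^2\le(1+\delta)y^2$ for all $y\in[y_1,1/(2-\alpha)]$. This settles that range.

Finally let $y>1/(2-\alpha)$, and let $U'$ be the sum of the jumps of $U$ that exceed $y+2$. Since $c_+\ge(2-\alpha)/2$, we have $1/(Ly^3)\le\P(U'\ne0)=o(1)$. Hence $\P(U-U'>-1)\ge1/2$ eventually. By independence, $\P(U>y+1)\ge1/(Ly^3)\ge e^{-y^2/2}$.
\end{proof}

The Pareto term is needed however small $\sigma$ is.

\begin{prop}\label{prop:pareto}
Fix $\alpha\in(0,2)$ and $b>0$. Let $X$ be symmetric, with $\lambda$ uniform on $\{\pm e_1,\dots,\pm e_n\}$ of total mass $\alpha b^\alpha$. Let $f(x)=\max_j|x_j|$ and let $M$ be the median of $f(X)$. As $n\to\infty$ we have $\sigma\to0$ and, for every $t>0$,
\[
\P(f(X)>M+t)\longrightarrow1-\exp\Big(-\big(t/b+(\log2)^{-1/\alpha}\big)^{-\alpha}\Big).
\]
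For $\alpha\ge1$ this limit is $(1+o(1))(b/t)^\alpha$ as $t/b\to\infty$, uniformly in $\alpha$.
\end{prop}

\begin{proof}
Here $(2-\alpha)\sigma^\alpha=\alpha b^\alpha/n$. The coordinates of $X$ are independent copies of $n^{-1/\alpha}X_0$, where $\P(|X_0|>r)\sim(b/r)^\alpha$ as $r\to\infty$ by \cite[Property 1.2.15]{ST}. Hence $\P(f(X)\le r)\to\exp(-(b/r)^\alpha)$ and $M\to b(\log2)^{-1/\alpha}$.
\end{proof}

\begin{rem}
These bounds locate the change of regime. Let $\alpha\ge1$ and $b/\sigma\to0$, fix $\delta\in(0,1)$, and put
\[
t_*=2\sigma\sqrt{\log(\sigma/b)} .
\]
For $\delta\sigma\le t\le t_*$ the Gaussian term in \eqref{tail1} is at least $(b/\sigma)^{2(1-\delta)^2+o(1)}$, so it is eventually the larger one. In this range every such law satisfies
\[
\Pb\big((1+\delta)t/\sigma\big)\le\sup_f\P(f(X)>M+t)\le\Pb\big((1-\delta)t/\sigma\big),
\]
where $f$ runs over the $1$-Lipschitz functions. For $t\ge(1+\delta)t_*$ we have $\Pb(t/\sigma)=o((b/t)^\alpha)$. By Proposition~\ref{prop:pareto}, the level $(b/t)^\alpha$ is asymptotically reached among laws whose parameters are at most $\sigma$ and $b$. We do not claim that each individual law reaches it at moderate $t$.

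For the symmetric variable of \cite{BLM}, where $n=1$ and $\lambda(S)=2$, we get $t_*^2\sim\frac4{2-\alpha}\log\frac1{2-\alpha}$. This agrees with the order found there.
\end{rem}

\section{Results for other norms}\label{sec:norms}

Now let $\|\cdot\|$ be any norm on $\R^n$, and use it to define $S$, $\lambda$, $b$, $\sigma$, $\mu^+$ and Lipschitz constants. A normed space has type $\beta\in(1,2]$ with constant $C_\beta$ if
\[
\E\Big\|\sum_j\epsilon_jx_j\Big\|^\beta\le C_\beta^\beta\sum_j\|x_j\|^\beta
\]
for all finite sequences $(x_j)$, where the $\epsilon_j$ are independent random signs. It has nontrivial type if this holds for some $\beta>1$ and some finite $C_\beta$. The spaces $L^p$, $1<p<\infty$, are examples.

\begin{theorem}\label{thm:type}
\textup{(i)} If $(\R^n,\|\cdot\|)$ has type $\beta\in(1,2]$ with constant $C_\beta$, then Theorems~\ref{thm:iso} and~\ref{thm:tail} hold in it, with $L\delta^{-7}$, $L\delta^{-9}$ and $C(\delta)$ replaced by a constant depending only on $\delta$, $\beta$ and $C_\beta$.

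\textup{(ii)} If a Banach space does not have nontrivial type, then for every $C>0$ there are an index $\alpha\in(1,2)$, a symmetric $\alpha$-stable vector $X$ in a finite-dimensional subspace, and a $1$-Lipschitz function $f$, such that a median $M$ of $f(X)$ satisfies
\[
\P\big(f(X)>M+C(\sigma+b)\big)>1/3 .
\]
\end{theorem}

\begin{proof}
(i) We need a substitute for Lemma~\ref{lem:weight}. We have $V^2\le s_N^2+D$, where
\[
D=\sup_{\|u\|_*\le1}\Big|\sum_j(r_j^2-\E r_j^2)\ip u{\theta_j}^2\Big| .
\]
The contraction principle \cite[Theorem 4.12]{LT} implies that applying $1$-Lipschitz functions vanishing at $0$ to the coordinates $x_j$ increases the $L^\beta$ norm of $\sup_x|\sum_j\epsilon_jx_j|$ by a factor of at most $2$. We symmetrize $D$ and use this conditionally on $(r_j)$, with $x_j=r_j^2\ip u{\theta_j}$ and the functions $x\mapsto x^2/(2r_j^2)$ on $[-r_j^2,r_j^2]$. This gives
\[
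\E D^\beta\le8^\beta\,\E\Big\|\sum_j\epsilon_jr_j^2\theta_j\Big\|^\beta\le(8C_\beta)^\beta\sum_j\E r_j^{2\beta}.
\]
By \eqref{mom}, $\sum_j\E r_j^{2\beta}\le b^\alpha\rho^{2\beta-\alpha}/(\beta-1)$. Markov's inequality now shows that Lemma~\ref{lem:weight} holds with
\[
R=\Big(\frac{8C_\beta}{\beta-1}\Big)^{1/2}\Big(\frac{b^\alpha\rho^{2\beta-\alpha}}\eta\Big)^{1/(2\beta)} .
\]
Consequently \eqref{trunc} holds with its second term replaced by
\[
\frac Cq\Big(\frac{b^\alpha\rho^{2\beta-\alpha}}q\Big)^{1/(2\beta)},\qquad C=C(\delta,\beta,C_\beta).
\]
In the proof of Theorem~\ref{thm:iso} this is at most $C\rho/q$, as before. In the proof of \eqref{tail2} its integral over $[p,1/2]$ is at most $C'\gamma^{1-1/\beta}t$, with $C'=C'(\delta,\beta,C_\beta)$, so $\gamma$ can again be chosen to make it negligible. Nothing else changes.

(ii) We first work in $\ell_1^{kn}$, whose coordinates we split into $k$ blocks of length $n$. Let $\theta$ have one nonzero coordinate in each block, placed uniformly and equal to $\pm1/k$ with a random sign, all choices being independent. Let $\lambda$ be $2-\alpha$ times the law of $\theta$. If $|u|_\infty\le1$, then $\E\ip u\theta^2\le1/k$. Therefore
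\[
\sigma^\alpha\le1/k,\qquad b^\alpha=(2-\alpha)/\alpha .
\]
Write the corresponding symmetric stable vector as $X=\sum_ir_i\theta_i$. Here $(r_i)$ is now a Poisson process with intensity $(2-\alpha)r^{-1-\alpha}dr$, listed in decreasing order, and the $\theta_i$ are independent copies of $\theta$. For $h>0$ let
\[
f(x)=\sum_{j\le kn}(|x_j|-h/k)_+ ,
\]
which is $1$-Lipschitz on $\ell_1^{kn}$.

Fix $k,\alpha,h$ and let $n\to\infty$. Choose $h_n\to0$ with $h_n^{-2\alpha}=o(n)$. With probability tending to one, the vectors $\theta_i$ with $r_i>h_n$ have disjoint supports. The sum $X'$ of the remaining terms satisfies, by the formula for fourth moments in terms of cumulants,
\[
\E|X'|_\infty^4\le\sum_j\E(X'_j)^4\le kn\bigg(3\Big(\frac{h_n^{2-\alpha}}{k^2n}\Big)^2+\frac{h_n^{4-\alpha}}{k^4n}\bigg)\longrightarrow0 .
\]
When the supports are disjoint and $|X'|_\infty<h/(2k)$, only the supports of the $\theta_i$ with $r_i>h/2$ contribute to $f(X)$. Their number is finite and does not depend on $n$. Hence $f(X)$ converges in law to $\sum_i(r_i-h)_+$.

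As $h\to0$, this sum minus its mean converges in law to the centred totally asymmetric stable variable with L\'evy density $(2-\alpha)r^{-1-\alpha}$. Indeed, the difference has variance $(2-\alpha)\int_0^\infty\min\{r,h\}^2r^{-1-\alpha}dr\to0$. As $\alpha\to2$, that stable variable converges in law to $N(0,1)$. A diagonal choice of $k,\alpha,h,n$ thus gives a sequence along which $\sigma+b\to0$, while $f(X)-M$ converges in law to $N(0,1)$.

By Pisier's theorem \cite{Pis}, a Banach space without nontrivial type contains, for every $d$, a copy of $\R^d$ on which $\frac12|x|_1\le\|x\|\le|x|_1$. In this norm $f/2$ is $1$-Lipschitz, and by \eqref{par} the parameter $b$ does not increase. The parameter $\sigma^\alpha=\sup_{\|u\|_*\le1}\int_{\|v\|\le1}\ip uv^2d\nu$ increases by a factor of at most $2^{2-\alpha}$. So for $f/2$ and any fixed $C$, the probability in (ii) tends to $1/2$ along our sequence.
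\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} F.~Barthe, P.~Cattiaux and C.~Roberto. Concentration for independent random variables with heavy tails. \emph{Appl. Math. Res. Express}, 2005(2):39--60, 2005.

\bibitem{BLM} W.~M. Bednorz, R.~M. {\L}ochowski and R.~Martynek. On tails of symmetric and totally asymmetric $\alpha$-stable distributions. arXiv:1802.00612, 2018.

\bibitem{Bob} S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25:206--214, 1997.

\bibitem{BoH} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25:184--205, 1997.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107:383--400, 1997.

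\bibitem{Bor} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{BH} J.-C. Breton and C.~Houdr\'e. On finite range stable type concentration. arXiv:math/0412334, 2004.

\bibitem{BHP} J.-C. Breton, C.~Houdr\'e and N.~Privault. Dimension free and infinite variance tail estimates on Poisson space. \emph{Acta Appl. Math.}, 95:151--203, 2007.

\bibitem{CGGR} P.~Cattiaux, N.~Gozlan, A.~Guillin and C.~Roberto. Functional inequalities for heavy tailed distributions and application to isoperimetry. \emph{Electron. J. Probab.}, 15:346--385, 2010.

\bibitem{EL} U.~Einmahl and D.~Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.}, 360:6677--6693, 2008.

\bibitem{HM} C.~Houdr\'e and P.~Marchal. On the concentration of measure phenomenon for stable and related random vectors. \emph{Ann. Probab.}, 32:1496--1508, 2004.

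\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, Berlin, 1991.

\bibitem{Mar} P.~Marchal. Measure concentration for stable laws with index close to 2. \emph{Electron. Commun. Probab.}, 10:29--35, 2005.

\bibitem{NS} A.~V. Nagaev and S.~M. Shkol'nik. Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.}, 33:139--144, 1988.

\bibitem{Pis} G.~Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. \emph{C. R. Acad. Sci. Paris S\'er. A}, 277:991--994, 1973.

\bibitem{ST} G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall, New York, 1994.

\bibitem{SuT} V.~N. Sudakov and B.~S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18, 1978.

\bibitem{Tal} M.~Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1469, pages 94--124. Springer, 1991.

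\end{thebibliography}
\end{document}
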